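\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\nd}{nd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lz}{\mathcal{L}(x_0)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Full Convergence and Tight Complexity of Nonmonotone Front Descent for Bound-Constrained Multi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the entire sequence of sets generated by the nonmonotone Front Descent method approaches Pareto stationarity. No compact level set is needed: it suffices that the objectives are bounded below and have uniformly continuous gradients. For $m$ objectives with ranges $\Delta_j$ and $L$-Lipschitz gradients, and memory $M$, the worst-case number of iterations needed to obtain an $\eps$-stationary set has order $(M+1)\prod_j(L\Delta_j/\eps)$. We prove both the upper and the lower bound. If only the initial optimality gaps are bounded, the worst case is at least exponential in $1/\eps$ for three objectives and at least a tower of exponentials for four. All the results also cover the monotone method.
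\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 90C29 $\cdot$ 90C30 $\cdot$ 90C60

\section{Introduction}

This paper deals with the multi-objective problem
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
in which $m\ge2$, the map $F:\R^n\to\R^m$ is of class $C^1$, and $\Omega=[l,u]$ is a box that may be unbounded.

Descent methods for \eqref{eq:prob} were first designed to compute one Pareto-stationary point \cite{FS,DI}. Front Descent methods \cite{LM,LMP} update a list $X^k$ of nondominated points in order to approximate the Pareto front. Lapucci, Mansueto and Pucci \cite{LMP} proved that, when the level sets are compact, the worst stationarity value $\Theta(X^k)$ in the list tends to zero, and they gave a worst-case iteration bound. Their analysis tracks the hyper-volume of the list. The same tool yields upper bounds with exponents proportional to $m$ for other list-based methods \cite{CDGR,CDLL}.

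Nonmonotone line searches \cite{GLL,MFY} were brought into this framework by Mansueto \cite{Man}, with the method \texttt{FPD\_NMT}. The main theorem of \cite{Man} gives stationarity along \emph{one subsequence}, under compactness and without a rate. Convergence of the whole sequence is left open in \cite[Remark 4]{Man}, where an additional forcing condition is thought to be needed. The journal version \cite{ManJ}, which we know only through its abstract, states that the convergence properties of the monotone framework are retained. Our statement-by-statement comparisons refer to \cite{Man}.

Here we prove whole-sequence convergence of the unmodified method, with no forcing condition and \emph{without compactness}. We then determine its worst-case iteration complexity, up to a factor depending only on $m$ and on the line search parameters. We also show that the ranges of the objectives cannot be replaced in this bound by the initial optimality gaps. To our knowledge, the removal of compactness and the lower bounds are new even for the monotone method, so they go beyond a transfer of the theory in \cite{LMP} to the nonmonotone case.

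Section \ref{sec:method} recalls the method and its known guarantees. Section \ref{sec:conv} contains the convergence theorem and the upper bounds. The lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:concl} closes the paper.

\section{The Nonmonotone Front Descent Framework}\label{sec:method}

The relations $\le$ and $<$ between vectors are componentwise, $\one$ is the all-ones vector, $e_j$ is the $j$-th coordinate vector, and $0\in\N$. A point $x$ \emph{dominates} $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. For a finite set $X$, we write $\nd(X)$ for its nondominated points, and call $X$ \emph{stable} if $\nd(X)=X$. We say that $X$ \emph{covers} a point $y$ if $F(x)\le F(y)$ for some $x\in X$, and write $X\preceq Y$ if $X$ covers every point of $Y$. This relation is transitive, and $\nd(X)\preceq X$.

For $x\in\Omega$ and nonempty $I\subseteq\{1,\ldots,m\}$, let $v^I(x)$ and $\theta^I(x)$ be the unique solution and the optimal value of
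\[
\min_{d:\ x+d\in\Omega}\ \max_{j\in I}\ \nabla f_j(x)^\top d+\tfrac12\|d\|^2 .
\]
We omit $I$ when it contains all the indices. The function $\theta$ is continuous and nonpositive, and it vanishes exactly at the Pareto-stationary points \cite{DI}. Following \cite{LMP}, we set $\Theta(X)=\min_{x\in X}\theta(x)$, and we call $X$ \emph{$\eps$-stationary} if $\Theta(X)\ge-\eps$.

Let $\mu(x)=-\max_j\nabla f_j(x)^\top v(x)$. Then
\begin{equation}\label{eq:mu}
\mu(x)\ge-\theta(x),\qquad \mu(x)\ge\|v(x)\|^2 .
\end{equation}
The second inequality holds because $t=1$ minimizes $-t\mu(x)+\frac{t^2}{2}\|v(x)\|^2$ on $[0,1]$.

The method of \cite{Man} is restated below. To \emph{insert} a point means to add it to $\hat X^k$ and delete from $\hat X^k$ the points it dominates.

\begin{algo}\label{alg}
Take a finite nonempty stable set $X^0\subset\Omega$, a memory $M\in\N$, tolerances $\sigma_k\ge0$, and parameters $\alpha_0\in(0,1]$, $\delta,\gamma\in(0,1)$. Let $\mathcal A=\{\alpha_0\delta^h\mid h\in\N\}$, $B^0=X^0$ and $C^{-1}=\emptyset$. For $k=0,1,\ldots$:
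\begin{enumerate}
\item Set $\bar C^k=\nd(B^k\cup C^{k-1})$, form the \emph{reference set}
\[
C^k=\bar C^k\cup\{x\in X^k\mid \nexists\, c\in\bar C^k:\ F(x)\le F(c)\},
\]
and initialize $\hat X^k=C^k$.
\item Go through the points $x\in X^k$, starting with a minimizer of $\theta$ on $X^k$. Skip $x$ if a point of $\hat X^k$ dominates it. Otherwise perform the following two phases.
\begin{enumerate}
\item[(a)] \emph{Refinement.} If $\theta(x)\ge-\sigma_k$, set $z=x$. If not, let $\mathcal R=\{c\in\hat X^k\mid F(x)\le F(c)\}$, or $\mathcal R=\{x\}$ when this set is empty, and set $z=x+\alpha v(x)$ with the largest $\alpha\in\mathcal A$ such that
\begin{equation}\label{eq:armijo}
F(x+\alpha v(x))\le F(c)-\gamma\alpha\mu(x)\one\quad\text{for some }c\in\mathcal R .
\end{equation}
In both cases, insert $z$.
\item[(b)] \emph{Exploration.} For each nonempty proper subset $I$ with $\theta^I(z)<0$, provided that $z$ is still in $\hat X^k$, insert $z+\alpha v^I(z)$ with the largest $\alpha\in\mathcal A$ for which $\hat X^k$ does not cover this point.
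\end{enumerate}
\item Select $B^{k+1}$ among $\hat X^k$ and the sets $X^i$ with $\max\{0,k-M+1\}\le i\le k$. Set $X^{k+1}=\nd(\hat X^k\cup B^{k+1})$.
\end{enumerate}
\end{algo}

The hyper-volume $V_F(X)$ is the Lebesgue measure of $\bigcup_{x\in X}[F(x),\zeta]$, where $\zeta$ is a reference point. \texttt{FPD\_NMT} is Algorithm \ref{alg} with the rule that step 3 selects a candidate of least hyper-volume. We allow any $\zeta$, possibly depending on $k$, with $\zeta\ge F(x)$ for all points $x$ of the candidates. This includes the choice made in \cite{Man}.

The two implementation assumptions of \cite{Man} are built into the scheme. A least stationary point is processed first, and the single set $B^{k+1}$ plays the roles of $\bar X^{l(k)}$ and $X^{l(k+1)}$ in that paper. For $M=0$ we have $C^k=X^k$ and recover the monotone method \texttt{FPD}. None of our results depends on the order of the subsets $I$, or on whether the full index set is also used for exploration.

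For $x_0\in X^0$, let $\Lz=\bigcup_{j=1}^m\{x\in\Omega\mid f_j(x)\le f_j(x_0)\}$. The result we improve is the following.

\begin{proposition}[{\cite[Theorem 1]{Man}}]\label{prop:known}
Suppose that $\Lz$ is compact for some $x_0\in X^0$. Then the sets generated by \texttt{FPD\_NMT} have a subsequence along which (i) eventually $\Theta(X^k)\ge-\sigma$, if $\sigma_k=\sigma>0$ for all $k$; (ii) $\Theta(X^k)\to0$, if $\sigma_k\to0$.
\end{proposition}

For the monotone method, under the same compactness hypothesis, these conclusions hold along the whole sequence \cite[Theorem 5.15]{LMP}.

The next lemma collects invariants that are essentially those of \cite[Section 3]{Man}. We need them for an arbitrary selection in step 3, so a proof is given in Appendix \ref{app}.

\begin{lemma}\label{lem:inv}
In Algorithm \ref{alg}, all line searches terminate. The sets $X^k$, $C^k$ and, at every moment, $\hat X^k$ are finite stable subsets of $\Omega$. Moreover:
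\begin{enumerate}
\item[(a)] $X^k\preceq C^k\preceq C^{k-1}\cup B^k$, and $\hat X^k\preceq C^k$ at every moment;
\item[(b)] $X^{k+1}$ covers every point that has belonged to $\hat X^k$;
\item[(c)] $B^k=X^{l(k)}$ for an index $l(k)$ with $k-M\le l(k)\le k$;
\item[(d)] $X^k\cup C^k\subseteq\Lz$ for every $x_0\in X^0$;
\item[(e)] the first point considered in step 2 is never skipped.
\end{enumerate}
\end{lemma}

\section{Convergence of the Whole Sequence of Sets}\label{sec:conv}

Throughout this section the selection in step 3 is arbitrary. Compactness is replaced by the following condition.

\begin{assumption}\label{ass}
Each $f_j$ is bounded below on $\Omega$ and, for some $x_0\in X^0$, the nondecreasing function
\[
\omega(t)=\sup\{\|\nabla f_j(y)-\nabla f_j(x)\|\mid x\in\Lz,\ y\in\Omega,\ \|y-x\|\le t,\ 1\le j\le m\}
\]
tends to $0$ as $t\downarrow0$.
\end{assumption}

\begin{remark}
Assumption \ref{ass} holds whenever $\Lz$ is compact. Indeed, $F>F(x_0)$ on $\Omega\setminus\Lz$, and the gradients are uniformly continuous on a compact neighborhood of $\Lz$. The converse is false: consider $f_j(x)=\|A_jx-b_j\|^2$ on $\R^n$, where some $A_j$ has a nontrivial kernel.
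\end{remark}

We speak of the \emph{Lipschitz case} when $\omega(t)\le Lt$ for all $t$, with $L>0$. In that case we set
\[
\tau=\gamma\min\Big\{\alpha_0,\frac{\delta(1-\gamma)}{L}\Big\},\qquad
\rho=\frac{\gamma}{\gamma+\alpha_0L},\qquad \sigma_*=\inf_k\sigma_k .
\]

The obstacle to whole-sequence convergence is that progress made at one iteration can be undone before it reaches the reference set. We show that it cannot be undone entirely. As in the scalar analysis of \cite{GLL}, we propagate an estimate across the memory window. The quantity we propagate is the additive $\eps$-indicator of \cite{ZTLFF}, taken with respect to a frozen reference set.

\begin{definition}
The \emph{depth} of a point $x$, and of a finite nonempty set $X$, with respect to $C^k$ is
\[
d_k(x)=\min_{c\in C^k}\max_{j}\big(f_j(c)-f_j(x)\big),\qquad d_k(X)=\max_{x\in X}d_k(x).
\]
\end{definition}

For every $t\in\R$ we have
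\begin{equation}\label{eq:shift}
F(y)\le F(x)+t\one\quad\Longrightarrow\quad d_k(y)\ge d_k(x)-t .
\end{equation}
In particular, $X\preceq Y$ implies $d_k(X)\ge d_k(Y)$. Note also that $d_k(x)<0$ if and only if $F(c)<F(x)$ for some $c\in C^k$.

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass} hold. Let $z=x+\alpha v(x)$ be produced by the line search \eqref{eq:armijo} at an iteration $i\ge k$, and let $s=\alpha\mu(x)$. Then:
\begin{enumerate}
\item[(a)] $d_k(z)\ge\max\{\gamma s,\ d_k(x)-H(s)\}$, where $H(s)=\sqrt{\alpha_0s}\;\omega(\sqrt{\alpha_0s})$;
\item[(b)] if $\theta(x)\le-\eps<0$, then $\gamma s\ge\eta(\eps)$, where $\eta(\eps)>0$ does not depend on $x$ or $i$.
\end{enumerate}
In the Lipschitz case, $H(s)\le\alpha_0Ls$ and we can take $\eta(\eps)=\tau\eps$.
\end{lemma}

\begin{proof}
Write $v=v(x)$ and $\mu=\mu(x)$. Since $x\in\Lz$, the mean value theorem gives
\begin{equation}\label{eq:descent}
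F(x+tv)\le F(x)+\big(-t\mu+t\|v\|\,\omega(t\|v\|)\big)\one\qquad\text{for }t\in(0,1].
\end{equation}

(a) The point $c$ in \eqref{eq:armijo} either belongs to the stable set $\hat X^i$ or equals $x$, which was not skipped. Hence no point of $\hat X^i$ dominates it. As $\hat X^i\preceq C^k$, we get $d_k(c)\ge0$, and \eqref{eq:shift} yields $d_k(z)\ge\gamma s$. By \eqref{eq:mu}, $\alpha\|v\|\le\sqrt{\alpha_0s}$. Thus \eqref{eq:descent} gives $F(z)\le F(x)+H(s)\one$, and \eqref{eq:shift} yields the other bound.

(b) By \eqref{eq:mu}, $\mu\ge\eps$ and $\mu\ge\sqrt\eps\,\|v\|$. If $\alpha=\alpha_0$, then $s\ge\alpha_0\eps$. Otherwise the step $\alpha/\delta$ was rejected. Since $F(x)\le F(c)$ for all $c\in\mathcal R$, inequality \eqref{eq:descent} then forces
\begin{equation}\label{eq:reject}
\|v\|\,\omega(\alpha\|v\|/\delta)>(1-\gamma)\mu .
\end{equation}
Fix $t_\eps>0$ with $\omega(t_\eps)\le(1-\gamma)\sqrt\eps$. By \eqref{eq:reject}, $\alpha\|v\|>\delta t_\eps$, so $s\ge\delta t_\eps\sqrt\eps$. We can therefore take $\eta(\eps)=\gamma\min\{\alpha_0\eps,\delta t_\eps\sqrt\eps\}$. In the Lipschitz case, \eqref{eq:reject} and $\mu\ge\|v\|^2$ give $\alpha>\delta(1-\gamma)/L$, whence $\gamma s\ge\tau\eps$.
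\end{proof}

By part (a), a step with large $s$ creates depth, while a step with small $s$ loses little of it. This gives the key estimate.

\begin{lemma}\label{lem:prop}
Let Assumption \ref{ass} hold. There is a function $\varphi$, with $0<\varphi(t)\le t$ for $t>0$, such that
\[
d_k(X^i)\ge t>0\quad\Longrightarrow\quad d_k(X^{i+1})\ge\varphi(t)\qquad\text{for all }i\ge k .
\]
In the Lipschitz case we can take $\varphi(t)=\max\{\rho t,\min\{t,\tau\sigma_*\}\}$.
\end{lemma}

\begin{proof}
Take $x\in X^i$ with $d_k(x)\ge t$. If $x$ is skipped or inserted unchanged, then $X^{i+1}$ covers $x$ by Lemma \ref{lem:inv}(b), and $d_k(X^{i+1})\ge t$. Otherwise $X^{i+1}$ covers the point $z$ of Lemma \ref{lem:step}. Fix $s_t>0$ with $H(s_t)\le t/2$. If $s\le s_t$, then $d_k(z)\ge t/2$. If $s>s_t$, then $d_k(z)\ge\gamma s_t$. So $\varphi(t)=\min\{t/2,\gamma s_t\}$ works.

In the Lipschitz case, $d_k(z)\ge\max\{\gamma s,t-\alpha_0Ls\}\ge\rho t$. We also have $d_k(z)\ge\gamma s\ge\tau\sigma_*$, because the line search is run only if $\theta(x)<-\sigma_*$.
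\end{proof}

Without compactness the hyper-volume may be unbounded, so it cannot be used to count improvements. We round the objective values to a grid, as is done for archives in \cite{LTDZ}, and use Dickson's lemma \cite{Dickson}: \emph{every infinite sequence $\nu_0,\nu_1,\ldots$ in $\N^m$ has indices $i<i'$ with $\nu_i\le\nu_{i'}$}.

\begin{lemma}\label{lem:count}
Let Assumption \ref{ass} hold and $t>0$. Every family of pairs of indices $k_1<k_1'\le k_2<k_2'\le\cdots$ with $d_{k_i}(C^{k_i'})\ge t$ is finite. If
\begin{equation}\label{eq:range}
\sup_{\Lz}f_j-\inf_{\Lz}f_j\le\Delta_j<\infty\qquad(j=1,\ldots,m),
\end{equation}
then it has at most $P(t)-1$ pairs, where $P(t)=\prod_{j=1}^m(1+\lfloor\Delta_j/t\rfloor)$.
\end{lemma}

\begin{proof}
Let $c_0=x_0\in C^0$ and, for $i\ge1$, choose $c_i\in C^{k_i'}$ with $d_{k_i}(c_i)\ge t$. If $0\le i<i'$, then Lemma \ref{lem:inv}(a) provides $c\in C^{k_{i'}}$ with $F(c)\le F(c_i)$. By the definition of depth, some $j$ satisfies
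\[
f_j(c_{i'})\le f_j(c)-t\le f_j(c_i)-t .
\]
Define $\nu_i\in\N^m$ by $\nu_{i,j}=\lfloor(f_j(c_i)-\inf_{\Lz}f_j)/t\rfloor$. We have shown that $\nu_i\not\le\nu_{i'}$ whenever $i<i'$, so the family is finite by Dickson's lemma. Under \eqref{eq:range}, the vectors $\nu_0,\nu_1,\ldots$ are distinct elements of a grid with $P(t)$ points.
\end{proof}

We can now prove the main convergence result. For $\eps>0$, let
\[
K(\eps)=\{k\mid\Theta(X^k)<-\max\{\eps,\sigma_k\}\}.
\]

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass} hold, and let $\{X^k\}$ be generated by Algorithm \ref{alg} with any selection in step 3, in particular by \texttt{FPD\_NMT}. Then $K(\eps)$ is finite for every $\eps>0$. Moreover:
\begin{enumerate}
\item[(i)] if $\sigma_k=\sigma>0$ for all $k$, then $\Theta(X^k)\ge-\sigma$ for all sufficiently large $k$;
\item[(ii)] if $\sigma_k\to0$, then $\lim_{k\to\infty}\Theta(X^k)=0$;
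\item[(iii)] for any tolerances, $F(X^k)+\R^m_+$ and $F(C^k)+\R^m_+$ converge in Hausdorff distance to the same closed set.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t>0$, let $S(t)=\{k\mid d_k(X^{k+1})\ge t\}$, and take $k\in S(t)$. By Lemma \ref{lem:inv}(a) and (c), $C^{k+M+1}\preceq X^i$ for some $i\in\{k+1,\ldots,k+M+1\}$. Applying Lemma \ref{lem:prop} exactly $i-k-1\le M$ times, and recalling that $\varphi$ never increases its argument, we obtain
\begin{equation}\label{eq:window}
d_k(C^{k+M+1})\ge d_k(X^i)\ge\varphi^M(t)>0\qquad\text{for all }k\in S(t),
\end{equation}
where $\varphi^M$ is the $M$-fold iterate. Within each residue class of $k$ modulo $M+1$, the pairs $(k,k+M+1)$ with $k\in S(t)$ form a family as in Lemma \ref{lem:count}. Hence $S(t)$ is finite.

Let $k\in K(\eps)$. The first point $x$ considered at iteration $k$ is not skipped and satisfies $\theta(x)<-\max\{\eps,\sigma_k\}$. It therefore undergoes the line search. Lemmas \ref{lem:step} and \ref{lem:inv}(b) give
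\begin{equation}\label{eq:gain}
d_{k'}(X^{k+1})\ge\eta(\eps)\qquad\text{for all }k\in K(\eps),\ k'\le k .
\end{equation}
Thus $K(\eps)\subseteq S(\eta(\eps))$ is finite. Statement (i) follows with $\eps=\sigma$, and (ii) follows because $\eps$ is arbitrary.

We turn to (iii). If $d_k(X^k)\ge t>0$, then $k\in S(\varphi(t))$. So the nonnegative numbers $d_k(X^k)$ tend to $0$. The nonnegative quantities $t_k=\sup_{i>k}d_k(C^i)$ also tend to $0$, since otherwise we could extract an infinite family contradicting Lemma \ref{lem:count}. The sets $U_k=F(C^k)+\R^m_+$ are closed and increasing; let $U$ be the closure of their union. The inequality $d_k(X)\le t$ is equivalent to $F(X)+\R^m_+\subseteq U_k-t\one$. Therefore, for large $k$,
\[
U_k\subseteq U\subseteq U_k-t_k\one,\qquad U_k\subseteq F(X^k)+\R^m_+\subseteq U_k-d_k(X^k)\one ,
\]
and both sequences converge to $U$.
\end{proof}

\begin{corollary}
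Under the hypotheses of Theorem \ref{thm:conv}, let $\sigma_k\to0$ and choose any $x^k\in X^k$. Then every accumulation point of $\{x^k\}$ is Pareto-stationary. If $\Lz$ is compact, accumulation points exist.
\end{corollary}

\begin{proof}
We have $0\ge\theta(x^k)\ge\Theta(X^k)\to0$, the function $\theta$ is continuous, and $x^k\in\Lz$.
\end{proof}

The argument is quantitative. Let $N(\eps)=|K(\eps)|$, and let $T(\eps)$ be the first $k$ for which $X^k$ is $\eps$-stationary.

\begin{theorem}\label{thm:upper}
Let the gradients be $L$-Lipschitz on $\Omega$, and let \eqref{eq:range} hold for some $x_0\in X^0$. Then Algorithm \ref{alg} satisfies the following bounds for every $\eps>0$.
\begin{enumerate}
\item[(i)] $N(\eps)\le(M+1)P(\tau\eps_M)$, where $\eps_M=\max\{\rho^M\eps,\min\{\eps,\sigma_*\}\}$. In particular, if $\sigma_k=\eps$ for all $k$, then $X^k$ is $\eps$-stationary for all but at most $(M+1)P(\tau\eps)$ indices $k$.
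\item[(ii)] If $\sigma_k\le\eps$ for all $k$, then $T(\eps)\le(M+1)P(\tau\eps)$.
\item[(iii)] With the delayed selection $B^k=X^{\max\{0,k-M\}}$, we have $N(\eps)\le(M+1)P(\tau\eps)$ for any tolerances.
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption \ref{ass} holds, and we are in the Lipschitz case.

(i) By induction, $\varphi^M(\tau\eps)=\tau\eps_M$. By \eqref{eq:gain}, $K(\eps)\subseteq S(\tau\eps)$. By \eqref{eq:window} and Lemma \ref{lem:count}, each residue class modulo $M+1$ contains fewer than $P(\tau\eps_M)$ elements of $S(\tau\eps)$.

(ii) Suppose $k+M<T(\eps)$ and let $i=l(k+M+1)$. Then $k\le i-1\le k+M$, so $i-1\in K(\eps)$. By \eqref{eq:gain}, $d_k(C^{k+M+1})\ge d_k(X^i)\ge\tau\eps$. Taking for $k$ the multiples of $M+1$, Lemma \ref{lem:count} gives $\lfloor T(\eps)/(M+1)\rfloor\le P(\tau\eps)-1$.

(iii) Here $C^{k+M+1}\preceq X^{k+1}$, so \eqref{eq:window} holds with $t$ in place of $\varphi^M(t)$. We conclude as in (i).
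\end{proof}

\begin{remark}
For $M=0$, the order $\eps^{-m}$ is the one given by the hyper-volume arguments of \cite{LMP,CDLL}, and we claim no novelty for it. When comparing exponents, note that $|\theta|=\|v\|^2/2$ in the unconstrained case.
\end{remark}

\section{Worst-Case Examples}\label{sec:lower}

We now bound the complexity of \texttt{FPD\_NMT} from below, with all its exploration steps performed and for every $M\ge0$. As in the scalar examples of \cite{CGT}, we prescribe values and gradients along a trajectory and then interpolate. The trajectory in the objective space follows a sequence of the following type.

\begin{definition}
A sequence $\nu_0,\ldots,\nu_Q\in\mathbb Z^m$ is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] $\nu_b\not\le\nu_{b'}$ whenever $b<b'$;
\item[(A2)] for $b<Q$, $\|\nu_{b+1}-\nu_b\|_\infty\le3$ and at least one component of $\nu_{b+1}-\nu_b$ is nonnegative.
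\end{enumerate}
\end{definition}

We use the constants
\[
\kappa=\frac{\delta(1-\delta)}4,\qquad L_\delta=\frac{400}{\kappa^2},\qquad c_\delta=\frac{\delta}{750L_\delta}.
\]

\begin{proposition}\label{prop:real}
Let $\alpha\in\mathcal A$ and $\eps>0$. Let $r$ be an integer with $0\le r\le M/2$, suppose $\sigma_k\le4^{-r}\eps$ for all $k$, and set $\beta=4^{1-r}\gamma\alpha\eps$. For every admissible sequence $\nu_0,\ldots,\nu_Q$ there are a compact box $\Omega\subset\R^2$, a point $x_0\in\Omega$ and a map $F:\R^2\to\R^m$ such that:
\begin{enumerate}
\item[(a)] each $\nabla f_j$ is Lipschitz with constant $L_\delta/\alpha$;
\item[(b)] $F(x_0)=3\beta\nu_0$ and $3\beta\min_b\nu_{b,j}-180\alpha\eps\le f_j\le3\beta\max_b\nu_{b,j}+180\alpha\eps$ for all $j$;
\item[(c)] \texttt{FPD\_NMT} started at $X^0=\{x_0\}$ has $\Theta(X^k)=-2\eps$ for all $k=b(M+1)+i$ with $0\le b<Q$ and $r\le i\le M-r$.
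\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the nodes.} Let $k_b=b(M+1)$, $y_b=3\beta\nu_b$ and $g=2^{1-r}\sqrt\eps$, so that $\beta=\gamma\alpha g^2$. We always write $k=k_b+i$ with $0\le i\le M$, and set
\[
\lambda_k=2^{\min\{i,\,M-i,\,r\}},\qquad g_k=\lambda_kg,\qquad a_k=\alpha g_k .
\]
Consecutive values of $\lambda_k$ differ by a factor of at most $2$, $\lambda_k=1$ for $i\in\{0,M\}$, and $g_k\le2\sqrt\eps$. Starting from $x_0=0\in\R^2$, define for $k<k_Q$ the \emph{nodes}
\[
z_k=x_k+a_ke_2,\qquad x_{k+1}=z_k+a_ke_1,\qquad\text{and, if }i=M,\quad w_b=z_k+\delta a_ke_1 .
\]
The index of $x_k$ and $z_k$ is $k$, and that of $w_b$ is $k_b+M$. At a node of index $k$ we prescribe the value $F=y_b-p\one$ and a gradient $G$ common to all the objectives:
\begin{center}
\begin{tabular}{lll}
\toprule
node & $p$ & $G$\\
\midrule
$x_k$, $i=0$ & $0$ & $-g_ke_2$\\
$x_k$, $i\ge1$ & $11\lambda_{k-1}^2\beta$ & $-g_ke_2$\\
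$z_k$, $i<M$ & $10\lambda_k^2\beta$ & $-(a_k/\alpha_0)e_1$\\
$z_k$, $i=M$ & $\beta$ & $-(a_k/\alpha_0)e_1$\\
$w_b$ & $2\beta$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In every case $0\le p\le44a_k^2/\alpha$ and $\|G\|\le a_k/\alpha$.

\emph{Step 2: interpolation.} Around each node $\xi$ of index $k$ take the disc of radius $R=\kappa a_k$. The discs of $x_k$ and $z_k$ are disjoint. Between the abscissas of $x_k$ and $x_{k+1}$, consecutive distinct node abscissas differ by at least $\min\{\delta,1-\delta\}a_k\ge4\kappa a_k$, while the two radii add up to at most $3\kappa a_k$. So discs with different center abscissas have disjoint projections on the first axis.

Let $\chi(y)=(\max\{0,1-\|y\|^2\})^2$. This is a $C^1$ function with $0\le\chi\le1$ and $\|\nabla\chi\|\le2$, and $\|\nabla^2\chi\|\le8$ off the unit circle. Let $\psi$ be the sum over all nodes of the disjointly supported functions
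\[
x\mapsto\big(-p+G^\top(x-\xi)\big)\,\chi\big((x-\xi)/R\big).
\]
Then $\psi$ is $C^1$, with $\psi(\xi)=-p$ and $\nabla\psi(\xi)=G$. Inside each disc, using $\kappa\le1/16$,
\[
|\psi|\le p+\|G\|R\le45\alpha g_k^2\le180\alpha\eps,\qquad
\|\nabla^2\psi\|\le\frac{8p}{R^2}+\frac{12\|G\|}{R}\le\frac{353}{\kappa^2\alpha}.
\]
A segment meets the boundary circles in finitely many points, so the last bound is a Lipschitz constant for $\nabla\psi$.

Next define $\Phi:\R\to\R^m$. It equals $y_b$ between the abscissas of $x_{k_b}$ and $w_b$, it equals $y_0$ to the left of $x_0$, and it equals $y_Q$ to the right of $x_{k_Q}$. Between the abscissas of $w_b$ and $x_{k_{b+1}}$ it equals $y_b+(3t^2-2t^3)(y_{b+1}-y_b)$, where $t\in[0,1]$ is the affine parameter of that interval. The interval has length $(1-\delta)\alpha g$, and $\|y_{b+1}-y_b\|_\infty\le9\beta$. Hence each $\Phi_j'$ is Lipschitz with constant $54/((1-\delta)^2\alpha)\le4/(\kappa^2\alpha)$.

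The map
\[
F(x)=\Phi(e_1^\top x)+\psi(x)\one
\]
takes the prescribed values and gradients, and satisfies (a) and (b). Let $\Omega$ be a compact box containing $\xi$ and $\xi-G$ for every node $\xi$. Then $v^I(\xi)=-G$ and $\theta^I(\xi)=-\|G\|^2/2$ for all nonempty $I$. Finally,
\begin{equation}\label{eq:trial}
F(x_k+\alpha'g_ke_2)=y_b\qquad\text{for all }\alpha'\in\mathcal A\text{ with }\alpha'>\alpha .
\end{equation}
Indeed, such a point lies vertically above $z_k$ at distance at least $(1/\delta-1)a_k>\kappa a_k$, hence outside all the discs.

\emph{Step 3: the run of the algorithm.} Write $X\prec Y$ if $X\preceq Y$, the set $Y$ is stable, and $F(x)<F(y)$ for some $x\in X$ and $y\in Y$. In this case $V_F(X)>V_F(Y)$ for every allowed reference point, because the open box between $F(x)$ and $F(y)$ is counted for $X$ and not for $Y$.

Let $Y_b=X^{k_b}$. We prove by induction on $k=k_b+i\le k_Q$ that:
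\begin{enumerate}
\item[(I1)] $Y_b$ consists of $x_{k_b}$ and some of $w_0,\ldots,w_{b-1}$;
\item[(I2)] $x_k\in X^k=\nd(Y_b\cup\{x_k\})$ and $B^k=C^k=Y_b$;
\item[(I3)] if $b\ge1$, then $X^h\prec Y_b$ for $k_{b-1}<h<k_b$.
\end{enumerate}
These statements hold for $k=0$. Assume that they hold up to some $k<k_Q$.

All gradients vanish at the points of $X^k$ other than $x_k$, while
\begin{equation}\label{eq:theta}
\Theta(X^k)=\theta(x_k)=-g_k^2/2\le-2\cdot4^{-r}\eps<-\sigma_k .
\end{equation}
So $x_k$ is processed first, with $\hat X^k=Y_b$, and undergoes the line search. Since $F(x_k)\le y_b=F(x_{k_b})$, we have $x_{k_b}\in\mathcal R\subseteq Y_b$. By \eqref{eq:trial}, accepting a step $\alpha'>\alpha$ would give $F(x_{k_b})<F(c)$ for some $c\in Y_b$, contradicting stability. The step $\alpha$ is accepted with $c=x_{k_b}$, because $\gamma\alpha\mu(x_k)=\lambda_k^2\beta$ and $F(z_k)\le y_b-\lambda_k^2\beta\one$. Thus $z_k$ is inserted and $x_{k_b}$ is deleted.

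For every $I$, the exploration steps $\alpha_0$ and $\alpha_0\delta$ from $z_k$ lead to $x_{k+1}$ and to $z_k+\delta a_ke_1$, respectively. The other points of $X^k$ do not alter $\hat X^k$: each is either skipped or already present, and has zero gradients. We distinguish two cases.

\emph{Case $i<M$.} Here $F(x_{k+1})<F(z_k)$, so the stable set $\hat X^k\ni z_k$ does not cover $x_{k+1}$. The first exploration inserts $x_{k+1}$ and deletes $z_k$, which ends the phase. We get $\hat X^k=\nd(Y_b\cup\{x_{k+1}\})$.

Since $k_{b-1}<k-M+1\le k_b$, the candidates in step 3 of the algorithm include $Y_b$, and every other candidate $X$ satisfies $X\prec Y_b$. For the sets older than $Y_b$ this is (I3). The newer ones have the form $\nd(Y_b\cup\{x_h\})$ with $F(x_h)<F(x_{k_b})$. Hence $B^{k+1}=Y_b$ and $X^{k+1}=\nd(Y_b\cup\{x_{k+1}\})$. Moreover $\bar C^{k+1}=Y_b$, and $C^{k+1}=Y_b$ because $F(x_{k+1})\le F(x_{k_b})$.

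\emph{Case $i=M$.} By (A1), for each $b'\le b$ there is $j$ with $y_{b+1,j}\le y_{b',j}-3\beta$. Hence $\{z_k,w_0,\ldots,w_b\}$ does not cover $x_{k+1}$, whose value is $y_{b+1}$. So the first exploration inserts $x_{k+1}$. By (A2), $y_{b+1,j}\ge y_{b,j}>f_j(z_k)$ for some $j$, so $z_k$ survives.

As $m\ge2$, a second exploration takes place. It rejects the step $\alpha_0$, since $x_{k+1}$ is now in $\hat X^k$. It accepts $\alpha_0\delta$, since $F(w_b)<F(z_k)$. The insertion of $w_b$ deletes $z_k$ but not $x_{k+1}$, and ends the phase. We get
\[
x_{k+1}\in\hat X^k=\nd(Y_b\cup\{x_{k+1},w_b\}).
\]
The other candidates in step 3 are the sets $X^h$ with $k_b<h\le k$. Each covers $Y_b$ and contains $x_h$, with $F(x_h)\le y_b-11\beta\one$. On the other hand, $F(x_{k+1})\ge y_b-9\beta\one$ and $F(w_b)=y_b-2\beta\one$. Thus $X^h\prec\hat X^k$. It follows that $B^{k+1}=X^{k+1}=\hat X^k=Y_{b+1}$, and that $C^{k+1}=\nd(Y_{b+1}\cup Y_b)=Y_{b+1}$.

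In both cases (I1)--(I3) hold at $k+1$. Statement (c) now follows from \eqref{eq:theta}, since $g_k=2\sqrt\eps$ for $r\le i\le M-r$.
\end{proof}

To match Theorem \ref{thm:upper}, we need an admissible sequence that fills a grid. We use the following consequence of the Hamiltonian connectedness of the cube of a connected graph \cite{Kar}: \emph{the vertices of a finite connected graph can be listed without repetition, starting from any prescribed vertex, so that consecutive vertices are at distance at most $3$}.

\begin{theorem}\label{thm:lower}
Let $L\ge1/(c_\delta\alpha_0)$ and $0<\eps\le c_\delta L\min_j\Delta_j$. Let $r$ be an integer with $0\le r\le M/2$, and suppose $\sigma_k\le4^{-r}\eps$ for all $k$. There is a problem on a compact box of $\R^2$, with $L$-Lipschitz gradients, one starting point and $\max_\Omega f_j-\min_\Omega f_j\le\Delta_j$, on which \texttt{FPD\_NMT} has
\[
N(\eps)\ge(M+1-2r)\prod_{j=1}^m\frac{4^rc_\delta L\Delta_j}{\gamma\eps}.
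\]
For $r=0$, the same lower bound holds for $T(\eps)$.
\end{theorem}

\begin{proof}
Let $\alpha$ be the smallest element of $\mathcal A$ with $\alpha\ge L_\delta/L$; it exists because $\alpha_0\ge L_\delta/L$. Then $\alpha<L_\delta/(\delta L)=1/(750c_\delta L)$, so $\alpha\eps\le\Delta_j/750$. With $\beta\le4\alpha\eps$ as in Proposition \ref{prop:real}, the integers $q_j=\lceil\Delta_j/(6\beta)\rceil$ satisfy
\begin{equation}\label{eq:q}
q_j\ge\frac{4^rc_\delta L\Delta_j}{\gamma\eps},\qquad
3\beta q_j+360\alpha\eps\le\frac{\Delta_j}2+372\alpha\eps\le\Delta_j .
\end{equation}

Split the grid $\prod_j\{0,\ldots,q_j-1\}$ into layers of constant coordinate sum, and join two vectors of a layer if they differ by some $e_i-e_j$. Each layer is connected. Indeed, given two distinct vectors of it, we can move one unit from a coordinate where the first is larger to one where it is smaller; this stays in the grid and reduces their $\ell_1$ distance.

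List the layers by decreasing sum, ordering each by the result quoted above. Enter each new layer by lowering by one a positive coordinate of the last listed vector. After the vector $0$, append $-e_1$. This gives $\nu_0,\ldots,\nu_Q$ with $Q=\prod_jq_j$. The vectors are distinct and have nonincreasing sums, which gives (A1). A step inside a layer has sum zero and entries of modulus at most $3$, and any other step changes a single coordinate by one. This gives (A2).

Apply Proposition \ref{prop:real}. The gradients are $L$-Lipschitz by (a), and the ranges are at most $\Delta_j$ by (b) and \eqref{eq:q}. By (c), $N(\eps)\ge(M+1-2r)Q$, and $T(\eps)\ge(M+1)Q$ when $r=0$.
\end{proof}

\begin{remark}
In the parameter range of Theorem \ref{thm:lower} we have $\tau=\gamma\delta(1-\gamma)/L$ and $\tau\eps\le\Delta_j$, so
\[
(M+1)P(\tau\eps)\le(M+1)\prod_{j=1}^m\frac{2L\Delta_j}{\delta(1-\gamma)\gamma\eps}.
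\]
Hence Theorem \ref{thm:upper}(ii), and Theorem \ref{thm:upper}(i) with $\sigma_k=\eps$, are tight simultaneously in $M$, $L$, $\Delta_1,\ldots,\Delta_m$ and $\eps$. The worst-case problem, including its box, depends on these parameters.
\end{remark}

\begin{remark}
For $\sigma_k=0$, the choice $r=\lfloor M/2\rfloor$ produces the factor $4^{m\lfloor M/2\rfloor}$. So an exponential dependence on $M$ in Theorem \ref{thm:upper}(i) is unavoidable for the hyper-volume rule, although the bases in our two bounds differ. By Theorem \ref{thm:upper}(iii), the delayed selection makes this dependence linear, and it computes no hyper-volumes.
\end{remark}

The complexity of single-point steepest descent is $O(L\Delta/\eps)$, where $\Delta$ only bounds the initial gaps $f_j(x_0)-\inf f_j$ \cite{FVV}. Our last result shows that nothing comparable holds for Front Descent. For integers $q\ge1$, define the Ackermann hierarchy by
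\[
A_2(q)=2q,\qquad A_{m+1}(q)=\underbrace{A_m\circ\cdots\circ A_m}_{q\text{ times}}(1).
\]
Thus $A_3(q)=2^q$, and $A_4(q)$ is a tower of $q$ twos. That sequences satisfying (A1) can have Ackermannian length is well known \cite{FFSS}, and the nested counters used below follow the idea of \cite{MM}. The new point is that the algorithm can be made to follow them.

\begin{theorem}\label{thm:ack}
Let $L\ge1/(c_\delta\alpha_0)$, $0<\eps\le c_\delta L\Delta$, and $\sigma_k\le\eps$ for all $k$. There is a problem on a compact box of $\R^2$, with $L$-Lipschitz gradients and $f_j(x_0)-\min_\Omega f_j\le\Delta$ for all $j$, on which \texttt{FPD\_NMT} started at $\{x_0\}$ has
\[
T(\eps)\ge\frac{M+1}2\,A_m\!\left(\left\lceil\frac{c_\delta L\Delta}{\gamma\eps}\right\rceil\right).
\]
\end{theorem}

\begin{proof}
We claim that, for all $m\ge2$ and $q\ge1$, there is a sequence in $\N^m$ that satisfies (A1), goes from $qe_m$ to $A_m(q)e_j$ for some $j\ne m$, and at each step lowers exactly one coordinate by one while raising the others by at most two.

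For $m=2$, take $(2b,q-b)$ with $b=0,\ldots,q$. To pass from $m$ to $m+1$, start at $qe_{m+1}$ and move to $e_1+(q-1)e_{m+1}$. Then perform $q$ rounds, lowering the last coordinate by one between consecutive rounds. At the start of a round, the first $m$ coordinates have a single nonzero entry $p$. During the round they follow the $m$-dimensional sequence for $p$, with coordinates suitably permuted, and end with a single nonzero entry $A_m(p)$. After the last round, the last coordinate is $0$ and the nonzero entry is $A_{m+1}(q)$. Condition (A1) holds for two vectors of the same round by induction. For any other pair it holds because the last coordinate has decreased. This proves the claim.

Such a sequence is admissible. Its final nonzero coordinate started at $0$, so it has $Q\ge A_m(q)/2$ steps. Take $q=\lceil c_\delta L\Delta/(\gamma\eps)\rceil$, and apply Proposition \ref{prop:real} with $r=0$ and $\alpha$ as in the proof of Theorem \ref{thm:lower}. The gradients are $L$-Lipschitz. By (b), each initial gap is at most $3\beta q+180\alpha\eps$. This is at most $\Delta$ by \eqref{eq:q} with $\Delta_j=\Delta$, since $q\le q_j$. Finally, (c) gives $T(\eps)\ge(M+1)Q$.
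\end{proof}

\section{Conclusions}\label{sec:concl}

We showed that nonmonotone Front Descent drives its whole sequence of sets to stationarity, under assumptions weaker than those used in \cite{LMP} for the monotone method. In the worst case, the memory multiplies the number of iterations needed to reach an $\eps$-stationary set by a factor of order $M+1$, and the exponent $m$ cannot be lowered.

Two questions remain open. One is the exact base of the exponential dependence of $N(\eps)$ on $M$ under the hyper-volume rule with zero tolerances. The other is how much the bounds improve for convex objectives.

\appendix
\section{Proof of Lemma \ref{lem:inv}}\label{app}

All generated points are feasible, because $\Omega$ is convex and $\alpha_0\le1$. We show by induction that $X^k$ is finite and stable and that $X^k\preceq B^k\cup C^{k-1}$. This is true for $k=0$. Assume it at iteration $k$.

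Step 1 gives $X^k\preceq C^k\preceq B^k\cup C^{k-1}$. Since $X^k$ is stable and covers $C^k$, no point of $C^k$ dominates a point of $X^k$, which proves (e). The set $\bar C^k$ is stable, and by definition the points added to it dominate none of its points. Hence $C^k$ is stable.

Suppose that $\hat X^k$ is stable when a point $x$ that is not skipped is processed. If the line search \eqref{eq:armijo} is run, then $\mu(x)>0$. It terminates by differentiability, because $\gamma<1$ and $F(x)\le F(c)$ for $c\in\mathcal R$. No point of $\hat X^k$ dominates $x$ or a point of $\mathcal R$, so none dominates $z$. Inserting $z$ therefore preserves stability.

During exploration $z\in\hat X^k$, so each $y\in\hat X^k$ satisfies either $F(y)=F(z)$ or $f_j(z)<f_j(y)$ for some $j$. For small $\alpha>0$, the point $z+\alpha v^I(z)$ is strictly better than $y$ in some objective: by descent in the first case, and by continuity in the second. As $\hat X^k$ is finite, this line search terminates as well. The point it returns is not covered, so its insertion preserves stability.

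A point is deleted only when a point dominating it is inserted. Thus $\hat X^k$ always covers all its former members, including those of $C^k$. By step 3, $X^{k+1}$ is finite and stable and covers $\hat X^k\cup B^{k+1}$. This completes the induction and proves (a) and (b).

If step 3 selects $\hat X^k$, then $B^{k+1}=X^{k+1}$. Otherwise $B^{k+1}=X^i$ with $k+1-M\le i\le k$. This proves (c). Finally, $X^k$ and $C^k$ are stable and cover $x_0\in X^0=C^0$. Neither can therefore contain a point $x$ with $F(x)>F(x_0)$, which proves (d). \qed

\end{document}
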